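\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\veps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\title{Fully Adaptive Gaussian Differential Privacy \\ with a Random Privacy Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A fully adaptive composition of $\mu_m$-Gaussian differentially private (GDP) mechanisms is $B$-GDP when its total cost $V=\sum_m\mu_m^2$ never exceeds $B^2$ \citep{koskela2023,smith2022}. We replace this almost sure bound by an arbitrary bound on the tail of $V$ and determine the optimal $(\veps,\delta)$-guarantee exactly. The earlier theorem is the case of a point mass. We also give a closed formula for $\veps$ in terms of the convex minorant of the logarithm of the tail. Uniformly over all tails, it is optimal up to a factor arbitrarily close to one in $\veps$ and, for $\veps$ bounded away from zero, a constant factor in $\delta$. It can be smaller than the value obtained by truncating $V$ by a factor of order $\sqrt{\log(1/\delta)}$. Finally, we show that adaptivity has a price once the cost is random, and we compute it. If drawing $V$ independently of the outputs gives $(\veps,\delta)$-DP, then choosing it adaptively gives $(c\veps,\delta^{1-\ee^{1-c}/2+o(1)})$-DP for $c\ge1$, and $((1+o(1))\,\veps\log\log(1/\delta),O(\delta))$-DP, as $\delta\to0$. Both statements are sharp.
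\end{abstract}

\section{Introduction}

Composition theorems for differential privacy (DP) \citep{dwork2006} turn guarantees for single queries into a guarantee for a whole analysis. In the fully adaptive setting of \citet{rogers2016}, the privacy parameters of each query may depend on the earlier outputs. \citet{feldman2021} showed that R\'enyi DP (RDP) parameters still add up in this setting, and \citet{whitehouse2023} recovered the rate of advanced composition. An exact result is available for Gaussian DP \citep{dong2022}: by \citet[Thm.~11]{koskela2023}, and independently \citet{smith2022}, a fully adaptive composition of $\mu_m$-GDP mechanisms is $B$-GDP provided that
\begin{equation}\label{eq:as}
V=\sum\nolimits_m\mu_m^2\le B^2\quad\text{almost surely.}
\end{equation}
Later work has concentrated on the form of the per-step guarantee. \citet{tran2026} and \citet{regehr2026} showed that the direct analogue for general trade-off functions is false. The former gave an approximate GDP filter based on a central limit theorem. The latter described the cost of any filter by a Bellman equation and introduced the GDP residue filter, which charges less than $\mu_m^2$ for some non-Gaussian queries. These filters all impose a budget on every run.

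Often much more is known about $V$ than its largest possible value. In individual accounting, for example, $V$ is a sum of squared gradient norms along a random trajectory, and it may be far below the budget on nearly all runs \citep{yu2022,koskela2023}. The direct way to use such information is to truncate. Halting the composition just before $V$ exceeds $B^2$ and applying the result above gives
\begin{equation}\label{eq:trunc}
\delta(\veps)\le\inf_{B}\big\{d_\veps(B^2)+\mathbb{P}(V>B^2)\big\},
\end{equation}
where $d_\veps(B^2)$ is the $\delta$-value of a $B$-GDP mechanism. This uses a single point of the tail of $V$. The closest work that treats the costs as random variables is that of \citet{thudi2024}, who use H\"older's inequality to bound the R\'enyi divergence of a composition by exponential moments of the per-step divergences. To our knowledge, the guarantee that actually follows from the distribution of $V$ has not been determined. We determine it here.

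The worst case turns out to be an optimal stopping problem with constraints on the law of the stopping time. Such problems have been studied for Brownian motion by \citet{bayraktar2019} and \citet{beiglbock2018}. In our case there is a constraint under each of two hypotheses. Removing constraints of this kind by attaching costs to observations is a classical technique in sequential analysis \citep[see, e.g.,][]{kiefer1957}.

\subsection{Our Contributions}

\begin{itemize}
\item For every bound $\mathbb{P}(V>t)\le S(t)$ and every $\veps\ge0$, we find the smallest valid $\delta$ (Theorem~\ref{thm:main}). For a step function $S$ it is the value of a finite-dimensional convex programme. The theorem of \citet{koskela2023} and the bound \eqref{eq:trunc} are special cases, and the upper bound also covers the GDP residue filter.

\item We give a closed formula for $\veps$ with a matching lower bound, both uniform in $S$ and $\delta$ (Theorem~\ref{thm:closed}). The formula can remain bounded as $\delta\to0$ while the $\veps$ given by \eqref{eq:trunc} grows like $\sqrt{\log(1/\delta)}$. The upper bound extends to arbitrary RDP curves (Theorem~\ref{thm:renyi}).

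\item We show that adaptivity is free only if the cost distribution has at most one positive value (Theorem~\ref{thm:free}), and we find its exact asymptotic price in the worst case (Theorem~\ref{thm:price}).
\end{itemize}

\section{Background}

\subsection{Differential Privacy and Gaussian Domination}

For $\alpha>0$ the hockey-stick divergence is $H_\alpha(P\|Q)=\sup_E\{P(E)-\alpha Q(E)\}$. A mechanism $\M$ is $(\veps,\delta)$-DP if $H_{\ee^\veps}(\M(X)\|\M(X'))\le\delta$ for all neighbouring datasets $X,X'$. For $\alpha>1$ the R\'enyi divergence is $D_\alpha(P\|Q)=\frac1{\alpha-1}\log\E_P[(\mathrm{d}P/\mathrm{d}Q)^{\alpha-1}]$.

\begin{defn}
A pair of distributions $(P,Q)$ is $\mu$-dominated if
$H_\alpha(P\|Q)\le H_\alpha(\N(\mu,1)\|\N(0,1))$ for all $\alpha>0$.
\end{defn}

A mechanism is $\mu$-GDP exactly when all its pairs of neighbouring output distributions are $\mu$-dominated \citep[Lemma~10]{koskela2023}. By Blackwell's theorem, a $\mu$-dominated pair is the image of $(\N(\mu,1),\N(0,1))$ under a Markov kernel (\citealp[Thm.~2.10]{dong2022}; \citealp{zhu2022}). Hence $P$ and $Q$ are mutually absolutely continuous, $(Q,P)$ is also $\mu$-dominated, and
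\begin{equation}\label{eq:gdp_rdp}
D_\alpha(P\|Q)\le\alpha\mu^2/2\qquad\text{for all }\alpha>1.
\end{equation}

Let $\mathcal{C}$ be the set of convex nonincreasing functions $u:(0,\infty)\to[0,1]$. For $v\ge0$ define
\[
G_vu(y)=\E\,u\big(y\,\ee^{-v/2-\sqrt v\,\zeta}\big),\qquad \zeta\sim\N(0,1).
\]
The operators $G_v$ preserve pointwise order, fix affine functions, map $\mathcal{C}$ into itself and satisfy $G_sG_t=G_{s+t}$. By Jensen's inequality, $G_vu\ge u$ for $u\in\mathcal{C}$.

\begin{lem}\label{lem:convex}
If $(P,Q)$ is $\mu$-dominated, then for all $u\in\mathcal{C}$ and $y>0$,
\[
\E_P\,u\Big(y\,\frac{\mathrm{d}Q}{\mathrm{d}P}\Big)\le G_{\mu^2}u(y).
\]
\end{lem}
\begin{proof}
Equality holds for the Gaussian pair. We can write $u(y)=u(\infty)+\int[s-y]_+\,u''(\mathrm{d}s)$ with a nonnegative measure $u''$ on $(0,\infty)$. Since $\E_P[s-y\,\mathrm{d}Q/\mathrm{d}P]_+=sH_{y/s}(P\|Q)$, the claim follows by integrating over $s$.
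\end{proof}

Given $\veps$, we write $g(y)=[1-\ee^\veps y]_+$. The tight $\delta$-value of a Gaussian mechanism with $\mu^2=v$ is \citep{balle2018}
\[
d_\veps(v)=G_vg(1)=\Phi\Big(-\frac{\veps}{\sqrt v}+\frac{\sqrt v}2\Big)-\ee^\veps\Phi\Big(-\frac{\veps}{\sqrt v}-\frac{\sqrt v}2\Big).
\]
Differentiating in $v$ gives, for every real $\veps$,
\begin{equation}\label{eq:deriv}
d_\veps'(v)=\frac1{\sqrt{8\pi v}}\exp\Big(-\frac{\veps^2}{2v}+\frac\veps2-\frac v8\Big)>0.
\end{equation}

\subsection{Informal Description: Checkpoints and Prices}

The supermartingale of \citet{koskela2023} is the $\delta$-value that an analyst would reach by spending all of the remaining budget on one Gaussian query. When only the tail of $V$ is restricted, there is no fixed remaining budget. The analyst may continue on a limited fraction of the runs, and will pick the runs on which further queries help the most.

We therefore place checkpoints on the cost axis and charge a price for passing each of them. Between checkpoints we use the same construction as \citet{koskela2023}, with the next checkpoint in the role of the budget. At a checkpoint the analyst takes the better of stopping and paying. The expected payment depends only on the tail of $V$, and minimising over the prices gives the exact answer.

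\section{Fully Adaptive Compositions with a Random Cost}

\subsection{Notation}\label{sec:notation}

Fix an ordered pair of neighbouring datasets $(X,X')$. A fully adaptive composition produces outputs $a^{(k)}=(a_1,\dots,a_k)$ in standard Borel spaces, where $k$ is finite but arbitrary. Let $P$ and $Q$ be the laws of $a^{(k)}$ under $X$ and $X'$, and let $P_m$ and $Q_m$ be the laws of $a_m$ given $a^{(m-1)}$. We put $\F_m=\sigma(a^{(m)})$, with $\F_0$ trivial. Expectations are under $P$ unless indicated otherwise.

We assume that $(P_m,Q_m)$ is $\mu_m$-dominated, where $\mu_m<\infty$ is a measurable function of $a^{(m-1)}$. This may be the worst-case GDP parameter of the step, or an individual parameter for the pair $(X,X')$. Public coin tosses, and the empty steps after halting, have $\mu_m=0$. We write
\[
V_m=\sum_{i\le m}\mu_i^2,\qquad L_m=\log\frac{\mathrm{d}P_m}{\mathrm{d}Q_m}(a_m),\qquad Y_m=\ee^{-L_1-\dots-L_m},
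\]
and $V=V_k$, $L=L_1+\dots+L_k$. The cost $V_m$ is $\F_{m-1}$-measurable. The variable $Y_m$ is the density of $Q$ with respect to $P$ on $\F_m$, so it is a martingale with $Y_0=1$. Moreover,
\begin{equation}\label{eq:hs}
H_{\ee^\veps}(P\|Q)=\E\,g(Y_k)=\E[1-\ee^{\veps-L}]_+\le P(L>\veps).
\end{equation}

\begin{defn}
A tail function is a nonincreasing right-continuous function $S:[0,\infty)\to[0,1]$ that tends to $0$ at infinity. A composition is $S$-bounded if
\[
P(V>t)\le S(t)\quad\text{and}\quad Q(V>t)\le S(t)\qquad\text{for all }t\ge0.
\]
We denote by $\delta^*_S(\veps)$ the supremum of $H_{\ee^\veps}(P\|Q)$ over all $S$-bounded compositions.
\end{defn}

All our lower bounds use \emph{Gaussian test compositions}. These consist of public coin tosses and queries
\[
a_m=\mu_m\mathbf{1}\{x^*\text{ is in the dataset}\}+\N(0,1),
\]
for a fixed element $x^*\in X\setminus X'$. Every dataset then produces one of the two laws $P$ and $Q$, so an $S$-bounded test composition satisfies the tail bound on all datasets.

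\subsection{The Optimal Guarantee}

Take a grid $0=t_0<\dots<t_n$, $n\ge0$, and prices $p_j,q_j\ge0$ for $0\le j<n$. Define $u_n,\dots,u_0\in\mathcal{C}$ by
\begin{equation}\label{eq:rec}
u_n=g,\qquad u_j(y)=\max\big\{g(y),\;G_{t_{j+1}-t_j}u_{j+1}(y)-p_j-q_jy\big\}.
\end{equation}

\begin{thm}\label{thm:main}
Let $\veps\ge0$.

(a) For every fully adaptive composition, every grid and all prices,
\begin{equation}\label{eq:main_upper}
\begin{aligned}
H_{\ee^\veps}(P\|Q)\le u_0(1)&+\sum_{j<n}\big(p_jP(V>t_j)+q_jQ(V>t_j)\big)\\
&+\min\{P(V>t_n),\,\ee^\veps Q(V>t_n)\}.
\end{aligned}
\end{equation}

(b) For every tail function $S$,
\begin{equation}\label{eq:main_exact}
\delta^*_S(\veps)=\inf\Big\{u_0(1)+\sum_{j<n}(p_j+q_j)S(t_j)+S(t_n)\Big\},
\end{equation}
where the infimum is over all grids and prices. Gaussian test compositions come arbitrarily close to this value. If $S$ is constant and positive on each cell $[t_j,t_{j+1})$ of a grid and $S(t_n)=0$, then the infimum is attained on that grid.
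\end{thm}

\begin{proof}
We prove (a), which also gives the inequality ``$\le$'' in \eqref{eq:main_exact}. The rest of (b) is proved in Appendix~\ref{app:dual}.

Let $(p_n,q_n)$ be either $(1,0)$ or $(0,\ee^\veps)$. In both cases $1\le g(y)+p_n+q_ny$ for all $y>0$. Define
\[
U_0=u_0,\qquad U_t=G_{t_{j+1}-t}\,u_{j+1}\ \text{ for }t\in(t_j,t_{j+1}],\qquad U_t\equiv1\ \text{ for }t>t_n.
\]
Then $U_t\in\mathcal{C}$, $U_t\ge g$ and $U_{t_j}=u_j$. We claim that for $s\le t$,
\begin{equation}\label{eq:flow}
G_{t-s}U_t(y)\le U_s(y)+\sum_{j:\,s\le t_j<t}(p_j+q_jy).
\end{equation}
The $G_v$ form an order-preserving semigroup that fixes affine functions, so \eqref{eq:flow} for $(s,r)$ and $(r,t)$ implies \eqref{eq:flow} for $(s,t)$. We may therefore assume that $s<t$ and that no grid point lies strictly between them. If $s$ is not a grid point, then $G_{t-s}U_t=U_s$. If $s=t_j$ with $j<n$, then $G_{t-s}U_t=G_{t_{j+1}-t_j}u_{j+1}$ and the claim follows from \eqref{eq:rec}. If $s=t_n$, it follows from the choice of $(p_n,q_n)$.

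Now consider the integrable process
\[
M_m=U_{V_m}(Y_m)-\sum_{j:\,t_j<V_m}(p_j+q_jY_m),\qquad M_0=u_0(1).
\]
Since $V_m$ is $\F_{m-1}$-measurable, Lemma~\ref{lem:convex} gives
\begin{equation}\label{eq:onestep}
\E[U_{V_m}(Y_m)\mid\F_{m-1}]\le G_{V_m-V_{m-1}}U_{V_m}(Y_{m-1}).
\end{equation}
Combining this with \eqref{eq:flow} for $(s,t)=(V_{m-1},V_m)$ and with $\E[Y_m\mid\F_{m-1}]=Y_{m-1}$, we get $\E[M_m\mid\F_{m-1}]\le M_{m-1}$. Using $U_V\ge g$ and $\E[Y_k;V>t_j]=Q(V>t_j)$, we conclude that
\[
u_0(1)\ge\E M_k\ge\E\,g(Y_k)-\sum_{j\le n}\big(p_jP(V>t_j)+q_jQ(V>t_j)\big).
\]
The better of the two choices of $(p_n,q_n)$ gives \eqref{eq:main_upper}.
\end{proof}

On a fixed grid, induction in \eqref{eq:rec} shows that the objective in \eqref{eq:main_exact} is convex in the $2n$ prices. Evaluating it takes $n$ one-dimensional Gaussian convolutions in the variable $\log y$. Every choice of prices gives a valid guarantee, so the minimisation need not be solved exactly.

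\textbf{Example: a fixed budget.} Take the grid $\{0,B^2\}$ and $p_0=q_0=0$. Then $u_0(1)=d_\veps(B^2)$, and \eqref{eq:main_upper} implies \eqref{eq:trunc}. Under \eqref{eq:as} it states that the composition is $B$-GDP, which is the theorem of \citet{koskela2023}.

\begin{remark}[Residue charges]
The bound \eqref{eq:main_upper} also holds for the smaller charges of \citet{regehr2026}. Let $V_m=v_1+\dots+v_m\le t_n$ with $\F_{m-1}$-measurable charges $v_m\ge0$. Let $t_j$ be the first grid point with $t_j\ge V_m$, and put $r_m=t_j-V_m$. Suppose only that the pair $(P_m\times\N(\sqrt{r_m},1),\,Q_m\times\N(0,1))$ is $\sqrt{r_m+v_m}$-dominated. Lemma~\ref{lem:convex}, applied to this pair and to $u_j$, gives \eqref{eq:onestep}, and the rest of the proof is unchanged. On the grid $\{0,B^2\}$ this recovers their GDP residue filter.
\end{remark}

\section{Individual Accounting}

Consider private gradient descent, where $a_m=\sum_{x\in X}f(x,a^{(m-1)})+\N(0,\sigma^2I)$. Let $X^{-i}$ be $X$ without the element $x_i$. For the pair $(X,X^{-i})$, in either order, we may take $\mu_m=\|f(x_i,a^{(m-1)})\|_2/\sigma$. Let $V^{(i)}$ be the resulting cost, and let $S_i(t)$ be the probability that $V^{(i)}>t$ when the algorithm $\M$ is run on $X$. Both directions of the privacy guarantee for $x_i$ follow from this one function.

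\begin{cor}
Write $u_0^{p,q}$ for the function $u_0$ with prices $p,q$. For all $\veps\ge0$, all grids and all prices,
\begin{align*}
H_{\ee^\veps}\big(\M(X)\|\M(X^{-i})\big)&\le u_0^{p,0}(1)+\sum\nolimits_{j<n}p_jS_i(t_j)+S_i(t_n),\\
H_{\ee^\veps}\big(\M(X^{-i})\|\M(X)\big)&\le u_0^{0,q}(1)+\sum\nolimits_{j<n}q_jS_i(t_j)+\ee^\veps S_i(t_n).
\end{align*}
\end{cor}
\begin{proof}
Apply \eqref{eq:main_upper} to $(X,X^{-i})$ with $q=0$, and to $(X^{-i},X)$ with $p=0$.
\end{proof}

The function $S_i$ depends on the data, so these bounds are themselves sensitive. The corollary also takes $S_i$, or an upper bound for it, as an input. Obtaining such a bound far in the tail is a separate task.

\section{A Closed Formula via R\'enyi Divergences of Varying Order}

We next describe $\delta^*_S$ explicitly. For the upper bound we let the R\'enyi order decrease as the cost accumulates. Varying orders also occur in \citet{thudi2024}, where they are fixed by the step index. The proof conditions on the bad event and splits the relative entropy over the steps, as in the method of \citet{marton1986}. It uses the entropy inequality \citep[Thm.~4.13]{boucheron2013}: with $\phi(z)=-z\log z$, for $Z\in[0,1]$ and integrable $\xi$,
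\begin{equation}\label{eq:gibbs}
\E[Z\xi]\le\E[Z]\log\E[\ee^{\xi}]+\phi(\E Z)-\E\,\phi(Z).
\end{equation}

In the following theorem we do not assume Gaussian domination. A \emph{schedule} on $[0,T]$ is a nondecreasing left-continuous function $w:[0,T]\to[0,\infty)$ with $w(0)=0$ and $w>0$ on $(0,T]$. The measure $\mathrm{d}w$ gives the interval $[s,t)$ the mass $w(t)-w(s)$. It may have an atom at $0$.

\begin{thm}\label{thm:renyi}
Let $\rho:(1,\infty)\to[0,\infty)$ be nondecreasing. Suppose that $D_\alpha(P_m\|Q_m)\le v_m\rho(\alpha)$ for all $\alpha>1$, where $v_m\ge0$ is $\F_{m-1}$-measurable, and that $V=\sum_mv_m$ satisfies $P(V>t)\le S(t)$ for a tail function $S$. Let $\delta>0$, let $S(T)\le\delta$, and put $h(t)=[\log(S(t)/\delta)]_+$. For a schedule $w$ on $[0,T]$ define
\begin{equation}\label{eq:epsw}
\veps_w=\int_0^T\rho\Big(1+\frac1{w(t)}\Big)\dd t+\int_{[0,T)}h\dd w.
\end{equation}
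Then $H_{\ee^{\veps_w}}(P\|Q)\le P(L>\veps_w)\le(1+\ee)\delta$.
\end{thm}

\begin{proof}
We may assume that $\veps_w<\infty$. Put $V_m=v_1+\dots+v_m$ and $T'=\min\{t:S(t)\le\ee\delta\}\le T$. Halt the composition before the first step with $V_m>T'$. This does not increase $V$, and it changes $L$ with probability at most $\ee\delta$. It is therefore enough to show that $P(L>\veps_w)<\delta$ when $V\le T'$. Note that $h\ge1$ on $[0,T')$. Each $L_m$ is integrable, because $\E\ee^{-L_m}\le1$ and $\E\ee^{L_m}\le\ee^{T\rho(2)}$.

Suppose that $E=\{L>\veps_w\}$ has probability $\beta\ge\delta$. Let
\[
Z_m=P(E\mid\F_m),\qquad R_m=\int_{V_{m-1}}^{V_m}\rho\Big(1+\frac1{w(t)}\Big)\dd t.
\]
When $V_m>0$, the monotonicity of $w$ and $\rho$ gives
\[
w(V_m)\log\E\big[\ee^{L_m/w(V_m)}\mid\F_{m-1}\big]=D_{1+1/w(V_m)}(P_m\|Q_m)\le R_m.
\]
Applying \eqref{eq:gibbs} conditionally on $\F_{m-1}$, with $\xi=L_m/w(V_m)$, we obtain
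\[
\E[Z_mL_m\mid\F_{m-1}]\le Z_{m-1}R_m+w(V_m)\big(\phi(Z_{m-1})-\E[\phi(Z_m)\mid\F_{m-1}]\big).
\]
This also holds when $V_m=0$, since both sides then vanish. We take expectations and sum by parts over $m$, using $w(V_0)=0$ and $\phi(Z_k)=\phi(\mathbf{1}_E)=0$. The result is
\begin{equation}\label{eq:parts}
\E[L;E]\le\beta\int_0^T\rho\Big(1+\frac1{w(t)}\Big)\dd t+\sum_m\E\big[(w(V_m)-w(V_{m-1}))\,\phi(Z_{m-1})\big].
\end{equation}
The last sum equals
\[
\int_{[0,T')}\sum_m\E\big[\phi(Z_{m-1});\,V_{m-1}\le t<V_m\big]\dd w(t).
\]
For fixed $t$, the events $\{V_{m-1}\le t<V_m\}\in\F_{m-1}$ partition $\{V>t\}$. The tangent to $\phi$ at $\ee^{-h(t)}$ gives $\phi(z)\le(h(t)-1)z+\ee^{-h(t)}$. So for $t<T'$ the integrand is at most
\[
(h(t)-1)\,P(E\cap\{V>t\})+\ee^{-h(t)}S(t)\le(h(t)-1)\beta+\delta\le\beta h(t).
\]
Now \eqref{eq:parts} yields $\E[L;E]\le\beta\veps_w$. This is impossible, since $L>\veps_w$ on $E$.
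\end{proof}

If $w=1/(\alpha-1)$ on $(0,T]$ and $S(0)=1$, then $\veps_w=T\rho(\alpha)+\log(1/\delta)/(\alpha-1)$. This is the usual RDP conversion \citep{mironov2017} applied to the filter of \citet{feldman2021}. For GDP mechanisms we can choose the schedule explicitly, and almost nothing is lost.

\begin{defn}
Let $S$ be a tail function and $0<\delta<S(0)$. Let $T=\min\{t:S(t)\le\delta\}$, and let $\check h$ be the greatest convex minorant of $h=[\log(S/\delta)]_+$ on $[0,T]$. We define
\begin{equation}\label{eq:closed}
\veps_S(\delta)=\frac T2+\int_0^T\sqrt{-2\check h'(t)}\dd t.
\end{equation}
\end{defn}

\begin{thm}\label{thm:closed}
For every $\eta\in(0,1)$ there is a constant $\kappa_\eta>0$ such that for all tail functions $S$ and all $0<\delta<S(0)$,
\[
\delta^*_S\big(\veps_S(\delta)\big)\le4\delta
\qquad\text{and}\qquad
\delta^*_S\big((1-\eta)\,\veps_S(\delta)\big)\ge\kappa_\eta\min\{1,\veps_S(\delta)\}\,\delta.
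\]
\end{thm}

\begin{proof}
By Lemma~\ref{lem:minorant} in Appendix~\ref{app:minorant}, $\check h$ decreases continuously from $h(0)$ to $0$, has strictly negative slope on $(0,T)$, and is locally affine wherever $\check h<h$. Let $I$ be the integral in \eqref{eq:closed}. It is finite by the Cauchy--Schwarz inequality.

\emph{Upper bound.} By \eqref{eq:gdp_rdp}, Theorem~\ref{thm:renyi} applies with $v_m=\mu_m^2$ and $\rho(\alpha)=\alpha/2$. Let $w(0)=0$ and $w(t)=(-2\check h'(t-))^{-1/2}$ for $t\in(0,T]$. Then $\int_0^T\rho(1+1/w)\dd t=T/2+I/2$. The measure $\mathrm{d}w$ on $[0,T)$ is carried by the set $\{h=\check h\}$, so by Tonelli's theorem
\[
\int_{[0,T)}h\dd w=\int_{[0,T)}\int_t^T\big(-\check h'(r)\big)\dd r\dd w(t)=\int_0^T\big(-\check h'(r)\big)w(r)\dd r=\frac I2.
\]
The value $w(T)$ may be infinite, so we use the schedule $\min\{w,K\}$. For this schedule \eqref{eq:epsw} is at most $\veps_S(\delta)+T/(2K)$. Letting $K\to\infty$ gives $P(L>\veps_S(\delta))\le(1+\ee)\delta$, and \eqref{eq:hs} gives the claim.

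\emph{Lower bound.} Since $\Phi^{-1}(1-\ee^{-\gamma})/\sqrt{2\gamma}\to1$ as $\gamma\to\infty$, we can fix $\gamma=\gamma(\eta)>0$ with
\[
z:=\Phi^{-1}(1-\ee^{-\gamma})\ge(1-\eta/2)\sqrt{2\gamma}.
\]
Let $n=\lceil h(0)/\gamma\rceil$, and define $0=t_0<\dots<t_n=T$ by $\check h(t_j)=(1-j/n)h(0)$. We use a Gaussian test composition that stops according to quantiles of the increments, a device also used by \citet{bayraktar2019} to build stopping times with a given law. It starts with probability $S(0)\ee^{-\gamma}$ and otherwise halts at once. Its $j$th query has $\mu_j^2=t_j-t_{j-1}$, and we say that the query passes if $a_j\ge\mu_j+z$. The composition halts at the first query that does not pass, or after query $n$.

A query passes with probability $\ee^{-\gamma}$ under $X$, and with smaller probability under $X'$. Thus for $t\in[t_j,t_{j+1})$ the probability that $V>t$ is, under either dataset, at most
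\[
S(0)\ee^{-(j+1)\gamma}\le\delta\,\ee^{\check h(t_{j+1})}\le\delta\,\ee^{h(t)}=S(t).
\]
As $V\le T$, the composition is $S$-bounded.

Under $X$, all $n$ queries are made and pass with probability $S(0)\ee^{-(n+1)\gamma}\ge\ee^{-2\gamma}\delta$. A passing query has privacy loss $\mu_ja_j-\mu_j^2/2\ge\mu_j^2/2+z\mu_j$. By the Cauchy--Schwarz inequality,
\[
\int_{t_{j-1}}^{t_j}\sqrt{-2\check h'(t)}\dd t\le\mu_j\sqrt{2h(0)/n}\le\mu_j\sqrt{2\gamma}.
\]
So when all queries pass, $L\ge T/2+(1-\eta/2)I\ge(1-\eta/2)\veps_S(\delta)$. By \eqref{eq:hs},
\[
\delta^*_S\big((1-\eta)\veps_S(\delta)\big)\ge\ee^{-2\gamma}\delta\,\big(1-\ee^{-\eta\veps_S(\delta)/2}\big).
\]
Since $1-\ee^{-x}\ge\frac12\min\{1,x\}$, we may take $\kappa_\eta=\eta\,\ee^{-2\gamma}/4$.
\end{proof}

\subsection{Benefits of the Whole Tail vs.\ Truncation}

With the standard Gaussian tail bound, truncating at $T$ gives $\veps=T/2+\sqrt{2T\log(1/\delta)}$. By the Cauchy--Schwarz inequality, $\veps_S(\delta)$ is never larger.

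\textbf{Example: light tails.} If $S$ is continuous and log-concave with $S(0)=1$, then $\check h$ is the chord of $h$ and the two values agree. Theorem~\ref{thm:closed} then shows that truncation is essentially optimal.

\textbf{Example: stretched exponential tails.} If $S(t)=\exp(-(t/s)^b)$ with $0<b\le1$, then $\check h=h$ and
\[
\veps_S(\delta)=\frac T2+\frac{2\sqrt b}{1+b}\sqrt{2T\log(1/\delta)}.
\]

\textbf{Example: polynomial tails.} If $S(t)=(1+t/s)^{-b}$ with $b>0$, then $\check h=h$ and
\[
\veps_S(\delta)=\frac T2+\sqrt{8b}\,\big(\sqrt{s+T}-\sqrt s\big)\le\frac T2+\sqrt{8bT}.
\]
The factor $\sqrt{\log(1/\delta)}$ has disappeared. To compare with \eqref{eq:trunc} at the same level, fix $b$ and choose $s=s(\delta)$ so that $T=1$. Then $s\to0$ as $\delta\to0$. Theorem~\ref{thm:closed} gives $(\frac12+\sqrt{8b},\,4\delta)$-DP for every $\delta$. For a term of \eqref{eq:trunc} to be at most $4\delta$, we need $S(B^2)\le4\delta$, hence $B^2\ge4^{-1/b}-s$, and also $d_\veps(B^2)\le4\delta$. This forces
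\[
\veps\ge(1-o(1))\,2^{-1/b}\sqrt{2\log(1/\delta)}.
\]

\section{The Price of Adaptivity}

Let $\nu$ be the probability distribution on $[0,\infty)$ with tail $S$. The non-adaptive way to spend a cost with law $\nu$ is to draw $V$ by a public coin toss and make one Gaussian query with $\mu^2=V$. For $\veps\ge0$ its $\delta$-value is
\begin{equation}\label{eq:oblivious}
\bar\delta_S(\veps)=\int d_\veps(t)\,\nu(\mathrm{d}t)=\int_0^\infty S(t)\,d_\veps'(t)\dd t.
\end{equation}
Clearly $\bar\delta_S\le\delta^*_S$. The theorem of \citet{koskela2023} says that equality holds when $\nu$ is a point mass. Apart from an extra atom at zero, there is no other case of equality.

\begin{thm}\label{thm:free}
Let $\veps\ge0$. Then $\delta^*_S(\veps)=\bar\delta_S(\veps)$ if and only if $\nu$ is concentrated on $\{0,B^2\}$ for some $B>0$.
\end{thm}

\begin{proof}
If $\nu$ is concentrated on $\{0,B^2\}$, use this set as the grid, with $p_0=d_\veps(B^2)$ and $q_0=0$. Then $u_0(1)=0$, and \eqref{eq:main_exact} gives $\delta^*_S(\veps)\le S(0)d_\veps(B^2)=\bar\delta_S(\veps)$.

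Otherwise there are $0<s<s'$ such that both $[s,s']$ and $(s',\infty)$ have positive mass. Let $\nu_1$, $\nu_2$ and $\nu_0$ be $\nu$ conditioned on these two sets and on their union. Put
\[
\psi(y)=\int G_{t-s}\,g(y)\,(\nu_2-\nu_1)(\mathrm{d}t).
\]
The function $\psi$ is continuous and bounded, and it tends to $0$ as $y\to0$. It is positive, because $G_vg(y)=d_{\veps+\log y}(v)$ is strictly increasing in $v$ by \eqref{eq:deriv}. Hence $\psi$ is not affine. Let $Y$ be the ratio $\mathrm{d}Q/\mathrm{d}P$ after a Gaussian query with $\mu^2=s$. Its support is all of $(0,\infty)$, so $1$, $Y$ and $\psi(Y)$ are linearly independent in $L^1$. There is thus a bounded function $\chi$ with
\[
\E\,\chi(Y)=\E\,Y\chi(Y)=0,\qquad\E\,\psi(Y)\chi(Y)>0.
\]
Modify the non-adaptive composition on the event that the coin gives a cost of at least $s$. First make the query with $\mu^2=s$. Then redraw $V$ from $\nu_0+\tau\chi(Y)(\nu_2-\nu_1)$, which is a probability measure for small $\tau>0$, and spend $V-s$ on a second query. The law of $V$ is still $\nu$ under both datasets. The divergence has increased by $\tau\,\nu([s,\infty))\,\E\,\psi(Y)\chi(Y)>0$.
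\end{proof}

To measure the gap, fix $\veps>0$ and define
\[
W_\delta(\veps')=\sup\big\{\delta^*_S(\veps'):\ S\text{ is a tail function with }\bar\delta_S(\veps)\le\delta\big\}.
\]
This is the worst adaptive $\delta$-value at $\veps'$ over all cost distributions that give $(\veps,\delta)$-DP without adaptivity.

\begin{thm}\label{thm:price}
Fix $\veps>0$ and let $\delta\to0$.

(a) For every $c>0$ we have $W_\delta(c\veps)=\delta^{\theta(c)+o(1)}$, where
\[
\theta(c)=\begin{cases}c^2/(1+c^2),&c\le1,\\[2pt] 1-\frac12\ee^{1-c},&c\ge1.\end{cases}
\]

(b) There is a constant $K_0=K_0(\veps)$ such that for every fixed $K\ge K_0$,
\[
\inf\{\veps'\ge0:W_\delta(\veps')\le K\delta\}=(1+o(1))\,\veps\log\log(1/\delta).
\]
\end{thm}

The proof is in Appendix~\ref{app:price}. It applies Theorems~\ref{thm:renyi} and~\ref{thm:closed} to tails close to $\min\{1,\delta\,\ee^{\veps^2/(2t)}\}$.

Since $\theta(1)=\frac12$, adaptivity can raise $\delta$ to about $\sqrt\delta$ at the same $\veps$. In particular, the average of the realised individual values $d_\veps(V^{(i)})$ over the runs of an algorithm is not in general a privacy guarantee. By part (b), constant factors in $\veps$ and $\delta$ do not make it one.

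\section{Conclusions}

We have determined the optimal guarantee for fully adaptive compositions of GDP mechanisms under any tail bound on the total cost, together with a nearly tight closed formula and the exact asymptotic price of adaptivity. The results are analytical, and we have not measured the gains on real training runs. For general RDP curves, Theorem~\ref{thm:renyi} is only an upper bound. It remains open whether it is nearly tight for particular non-Gaussian families such as the subsampled Gaussian mechanism.

\begin{thebibliography}{99}

\bibitem[Balle and Wang(2018)]{balle2018}
Balle, B. and Wang, Y.-X. (2018). Improving the Gaussian mechanism for differential privacy: Analytical calibration and optimal denoising. In \emph{International Conference on Machine Learning}.

\bibitem[Bayraktar and Miller(2019)]{bayraktar2019}
Bayraktar, E. and Miller, C.~W. (2019). Distribution-constrained optimal stopping. \emph{Mathematical Finance}, 29(1). arXiv:1604.03042.

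\bibitem[Beiglb\"ock et~al.(2018)]{beiglbock2018}
Beiglb\"ock, M., Eder, M., Elgert, C., and Schmock, U. (2018). Geometry of distribution-constrained optimal stopping problems. \emph{Probability Theory and Related Fields}, 172.

\bibitem[Boucheron et~al.(2013)]{boucheron2013}
Boucheron, S., Lugosi, G., and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

\bibitem[Dong et~al.(2022)]{dong2022}
Dong, J., Roth, A., and Su, W.~J. (2022). Gaussian differential privacy. \emph{Journal of the Royal Statistical Society Series B}, 84(1):3--37.

\bibitem[Dwork et~al.(2006)]{dwork2006}
Dwork, C., McSherry, F., Nissim, K., and Smith, A. (2006). Calibrating noise to sensitivity in private data analysis. In \emph{Theory of Cryptography Conference}.

\bibitem[Feldman and Zrnic(2021)]{feldman2021}
Feldman, V. and Zrnic, T. (2021). Individual privacy accounting via a R\'enyi filter. \emph{Advances in Neural Information Processing Systems}, 34.

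\bibitem[Kiefer and Weiss(1957)]{kiefer1957}
Kiefer, J. and Weiss, L. (1957). Some properties of generalized sequential probability ratio tests. \emph{Annals of Mathematical Statistics}, 28(1).

\bibitem[Koskela et~al.(2023)]{koskela2023}
Koskela, A., Tobaben, M., and Honkela, A. (2023). Individual privacy accounting with Gaussian differential privacy. In \emph{International Conference on Learning Representations}. arXiv:2209.15596.

\bibitem[Luenberger(1969)]{luenberger1969}
Luenberger, D.~G. (1969). \emph{Optimization by Vector Space Methods}. Wiley.

\bibitem[Marton(1986)]{marton1986}
Marton, K. (1986). A simple proof of the blowing-up lemma. \emph{IEEE Transactions on Information Theory}, 32(3).

\bibitem[Mironov(2017)]{mironov2017}
Mironov, I. (2017). R\'enyi differential privacy. In \emph{IEEE Computer Security Foundations Symposium}.

\bibitem[Regehr et~al.(2026)]{regehr2026}
Regehr, M., Hu, B., Leeman, E., Manurangsi, P., Tholoniat, P., and L\'ecuyer, M. (2026). Privacy filters are captured by residues: A characterization of free natural filters and the cost of adaptivity. arXiv:2602.15815.

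\bibitem[Rogers et~al.(2016)]{rogers2016}
Rogers, R., Roth, A., Ullman, J., and Vadhan, S. (2016). Privacy odometers and filters: Pay-as-you-go composition. \emph{Advances in Neural Information Processing Systems}.

\bibitem[Smith and Thakurta(2022)]{smith2022}
Smith, A. and Thakurta, A. (2022). Fully adaptive composition for Gaussian differential privacy. arXiv:2210.17520.

\bibitem[Thudi et~al.(2024)]{thudi2024}
Thudi, A., Jia, H., Meehan, C., Shumailov, I., and Papernot, N. (2024). Gradients look alike: Sensitivity is often overestimated in DP-SGD. In \emph{USENIX Security Symposium}. arXiv:2307.00310.

\bibitem[Tran et~al.(2026)]{tran2026}
Tran, L., Koskela, A., R\"ais\"a, O., and Honkela, A. (2026). $f$-differential privacy filters: Validity and approximate solutions. arXiv:2602.06756.

\bibitem[Whitehouse et~al.(2023)]{whitehouse2023}
Whitehouse, J., Ramdas, A., Rogers, R., and Wu, Z.~S. (2023). Fully adaptive composition in differential privacy. In \emph{International Conference on Machine Learning}. arXiv:2203.05481.

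\bibitem[Yu et~al.(2022)]{yu2022}
Yu, D., Kamath, G., Kulkarni, J., Yin, J., Liu, T.-Y., and Zhang, H. (2022). Per-instance privacy accounting for differentially private stochastic gradient descent. arXiv:2206.02617.

\bibitem[Zhu et~al.(2022)]{zhu2022}
Zhu, Y., Dong, J., and Wang, Y.-X. (2022). Optimal accounting of differential privacy via characteristic function. In \emph{International Conference on Artificial Intelligence and Statistics}.

\end{thebibliography}

\appendix

\section{Optimality in the Main Theorem}\label{app:dual}

We complete the proof of Theorem~\ref{thm:main}(b). Let $D$ be the infimum in \eqref{eq:main_exact}.

\subsection{Duality on a Fixed Grid}

Fix a grid with $S(t_j)>0$ for all $j<n$. Consider the Gaussian test compositions whose $j$th query has $\mu_j^2=t_j-t_{j-1}$, and which decide before each query whether to halt, using the earlier answers and public coins. We call such a composition a \emph{rule}. Let $N\in\{0,\dots,n\}$ be its number of queries, so that $V=t_N$. In this appendix $Y_j$ denotes the ratio $\mathrm{d}Q/\mathrm{d}P$ after $j$ queries. A rule is \emph{feasible} if
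\[
P(N>j)\le S(t_j)\quad\text{and}\quad Q(N>j)\le S(t_j)\qquad\text{for all }j<n.
\]
Let $\Pi$ be the supremum of $\E\,g(Y_N)$ over the feasible rules.

Two rules can be mixed by a coin toss, so the vectors
\[
\big(\E\,g(Y_N),\ (P(N>j))_{j<n},\ (Q(N>j))_{j<n}\big)
\]
form a bounded convex subset of $\mathbb{R}^{2n+1}$. The rule $N=0$ satisfies all the constraints strictly. The Lagrange multiplier theorem for convex programmes with a finite value and a strictly feasible point \citep[Sec.~8.3]{luenberger1969} therefore gives $p_j,q_j\ge0$ such that
\[
\Pi=\sup_{\text{all rules}}\E\Big[g(Y_N)-\sum_{j<N}(p_j+q_jY_j)\Big]+\sum_{j<n}(p_j+q_j)S(t_j).
\]
Here we used $Q(N>j)=\E[Y_j;N>j]$.

Consider the rule that halts at the first $j$ with $u_j(Y_j)=g(Y_j)$. By \eqref{eq:rec}, the process $u_j(Y_j)-\sum_{i<j}(p_i+q_iY_i)$ stopped at that time is a martingale. The expectation above thus equals $u_0(1)$ for this rule, and so
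\begin{equation}\label{eq:strong}
\Pi\ge u_0(1)+\sum_{j<n}(p_j+q_j)S(t_j)\ge D-S(t_n).
\end{equation}

If $S$ is constant on the cells of the grid and $S(t_n)=0$, then every feasible rule is $S$-bounded. Hence $D\ge\delta^*_S(\veps)\ge\Pi$, and equality holds throughout \eqref{eq:strong}. This proves the last statement of the theorem.

\subsection{General Tail Functions}

Fix $\xi\in(0,1)$ and let $T=\min\{t:S(t)\le\xi\}$. If $T=0$, the grid with $n=0$ gives $D\le g(1)+\xi=\xi$. Otherwise let $\Delta=T/n$ and $t_j=j\Delta$. By \eqref{eq:strong} there is a feasible rule with $H_{\ee^\veps}(P\|Q)\ge D-2\xi$. It may violate the tail bound between the grid points, and we correct this in two steps.

First, replace the answer to the first query by a public draw from $\N(\sqrt\Delta,1)$, which costs nothing. The law of the outputs under $X$ is still $P$. Their law $\widetilde Q$ under $X'$ satisfies
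\[
\mathrm{TV}(\widetilde Q,Q)\le\mathrm{TV}\big(\N(\sqrt\Delta,1),\N(0,1)\big)\le\sqrt\Delta,
\]
and hence $H_{\ee^\veps}(P\|\widetilde Q)\ge D-2\xi-\ee^\veps\sqrt\Delta$. The new cost is $\widetilde V=\Delta[N-1]_+\le t_{n-1}$. For $1\le j<n$ and $t\in[t_{j-1},t_j)$ we have $\{\widetilde V>t\}=\{N>j\}$. Under both $P$ and $\widetilde Q$ this event has probability at most
\[
S(t_j)+\sqrt\Delta\le(1+\sqrt\Delta/\xi)\,S(t),
\]
because $S(t)\ge S(t_j)>\xi$.

Second, toss a public coin, run the modified composition with probability $(1+\sqrt\Delta/\xi)^{-1}$, and otherwise halt at once. The result is an $S$-bounded Gaussian test composition whose divergence is at least
\[
\frac{D-2\xi-\ee^\veps\sqrt\Delta}{1+\sqrt\Delta/\xi}.
\]
Letting $n\to\infty$ gives $\delta^*_S(\veps)\ge D-2\xi$, and this also holds when $T=0$. Since $\xi$ was arbitrary, the proof is complete. \qed

\section{The Convex Minorant}\label{app:minorant}

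\begin{lem}\label{lem:minorant}
Let $h:[0,T]\to[0,\infty)$ be nonincreasing and right-continuous, with $h>0$ on $[0,T)$ and $h(T)=0$. Its greatest convex minorant $\check h$ is continuous, satisfies $\check h(0)=h(0)$ and $\check h(T)=0$, and has strictly negative one-sided derivatives on $(0,T)$. It is affine in a neighbourhood of every point at which $\check h<h$.
\end{lem}

\begin{proof}
For $0<s<T$ the function $t\mapsto h(s)[1-t/s]_+$ is a convex minorant of $h$. Together with the convexity of $\check h$, this gives
\[
h(s)[1-t/s]_+\le\check h(t)\le h(0)(1-t/T).
\]
These bounds and the right-continuity of $h$ at $0$ give the endpoint values, continuity at both endpoints, and $\check h>0$ on $[0,T)$. Continuity in the interior follows from convexity. Both one-sided derivatives at $t\in(0,T)$ are at most $-\check h(t)/(T-t)<0$.

The function $h$ is lower semicontinuous. If $\check h(t)<h(t)$, there is therefore a constant $b$ with $\check h<b<h$ on a closed interval around $t$. Replacing $\check h$ by its chord on that interval gives another convex minorant of $h$. By maximality, $\check h$ equals the chord there.
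\end{proof}

\section{Proof of Theorem~\ref{thm:price}}\label{app:price}

Write $A=\veps^2/2$ and $\ell=\log(1/\delta)$, and define
\[
F(x)=\begin{cases}1+\log\frac1{2x},&0<x\le\frac12,\\[2pt] \sqrt{(1-x)/x},&\frac12\le x<1.\end{cases}
\]
This is a continuous decreasing bijection from $(0,1)$ onto $(0,\infty)$, and $F(1-\theta(c))=c$. Note also that $W_\delta$ is nonincreasing.

\subsection{Upper Bounds}

For $t\le1$, integrating \eqref{eq:deriv} over $[t/(1+t),t]$ shows that $d_\veps(t)$ is at least $t^{3/2}\ee^{-A/t}$ times a positive constant depending only on $\veps$. Moreover $t^{3/2}\ge\ee^{-3/\sqrt t}$, and $d_\veps(t)\ge d_\veps(1)$ for $t\ge1$. If $\bar\delta_S(\veps)\le\delta$, then $S(t)d_\veps(t)\le\delta$ by \eqref{eq:oblivious}. Hence there is a constant $C=C(\veps)\ge1$ such that every such $S$ satisfies
\[
S(t)\le C\delta\exp\big(A/t+3/\sqrt t\big)\qquad\text{for all }t>0.
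\]

Let $0<r<\ell$, $T=A/r$ and $\delta'=C\delta\exp(r+3/\sqrt T)$. Then $S(T)\le\delta'$. The function $h=[\log(S/\delta')]_+$ satisfies $h(0)\le\ell-r$, and $h(t)\le A/t-r+3/\sqrt t$ on $(0,T]$. We apply Theorem~\ref{thm:renyi} at the level $\delta'$ with $\rho(\alpha)=\alpha/2$.

If $r\ge\ell/2$, take $w=\sqrt{T/(2(\ell-r))}$ on $(0,T]$. Then
\[
\veps_w\le T/2+\sqrt{2T(\ell-r)}=T/2+\veps F(r/\ell).
\]
If $r<\ell/2$, let $s=\veps^2/\ell<T$ and take $w(t)=\max\{t,s\}/\veps$ on $(0,T]$. Since $T/s=\ell/(2r)$,
\begin{align*}
\int_0^T\frac{\mathrm{d}t}{2w(t)}&=\frac\veps2\Big(1+\log\frac Ts\Big)=\frac\veps2F(r/\ell),\\
\int_{[0,T)}h\dd w&\le\frac1\veps\Big((\ell-r)s+A\log\frac Ts-r(T-s)+6\sqrt T\Big)=\frac\veps2F(r/\ell)+\frac{6\sqrt T}\veps.
\end{align*}
In both cases we obtain
\begin{equation}\label{eq:Wupper}
W_\delta\Big(\veps F(r/\ell)+\frac T2+\frac{6\sqrt T}{\veps}\Big)\le4C\delta\exp\big(r+3/\sqrt T\big).
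\end{equation}

For (a), fix $x\in(1-\theta(c),1)$ and take $r=x\ell$. Then $F(x)<c$, $T\to0$ and $1/\sqrt T=O(\sqrt\ell)$. So \eqref{eq:Wupper} gives $W_\delta(c\veps)\le\delta^{1-x-o(1)}$. Now let $x\downarrow1-\theta(c)$.

For (b), take $r=1$. Then $T=A$, and \eqref{eq:Wupper} gives $W_\delta(\veps\log\ell+O(1))\le K_0\delta$ with $K_0=4C\exp(1+3/\sqrt A)$.

\subsection{Lower Bounds}

Let $\delta_1=\ee^{-\veps/2}\delta$ and $\ell_1=\ell+\veps/2$. For $0<r<\ell_1$ put $T=A/r$, and define
\[
S(0)=1,\qquad S(t)=\min\{1,\delta_1\ee^{A/t}\}\ \text{ for }0<t<T,\qquad S(t)=0\ \text{ for }t\ge T.
\]
By \eqref{eq:oblivious} and \eqref{eq:deriv},
\[
\bar\delta_S(\veps)\le\delta_1\ee^{\veps/2}\int_0^\infty\frac{\ee^{-t/8}}{\sqrt{8\pi t}}\dd t=\delta.
\]

At the level $\delta'=\delta_1\ee^r<1$ we have $h(t)=\min\{\ell_1,A/t\}-r$ on $[0,T]$. The tangent to $t\mapsto A/t-r$ at $s=2A/\ell_1$ passes through $(0,h(0))$. If $r<\ell_1/2$, then $s<T$, and $\check h$ equals this tangent on $[0,s]$ and $h$ on $[s,T]$. In that case $\sqrt{-2\check h'(t)}=\veps/\max\{t,s\}$. If $r\ge\ell_1/2$, then $\check h$ is the chord from $(0,h(0))$ to $(T,0)$. In both cases
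\[
\veps_S(\delta')=T/2+\veps F(r/\ell_1).
\]
Theorem~\ref{thm:closed} now gives, for every $\eta\in(0,1)$,
\begin{equation}\label{eq:Wlower}
W_\delta\big((1-\eta)\,\veps F(r/\ell_1)\big)\ge\kappa_\eta\min\{1,\veps F(r/\ell_1)\}\,\ee^{r-\veps/2}\,\delta.
\end{equation}

For (a), fix $x\in(0,1-\theta(c))$, choose $\eta$ with $(1-\eta)F(x)\ge c$, and take $r=x\ell_1$. Then \eqref{eq:Wlower} bounds $W_\delta(c\veps)$ from below by a positive constant times $\delta^{1-x}$. Now let $x\uparrow1-\theta(c)$.

For (b), fix $K$ and $\eta$, and choose a constant $r>0$ with $\kappa_\eta\ee^{r-\veps/2}>K$. Then $F(r/\ell_1)=\log\ell+O(1)$, and for small $\delta$ the right-hand side of \eqref{eq:Wlower} exceeds $K\delta$. The infimum in (b) is therefore at least $(1-\eta)\veps\log\ell-O(1)$. Since $\eta$ was arbitrary, this completes the proof. \qed

\end{document}
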